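\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Plog}{\mathrm{PoA}_{\log}}
\newcommand{\Psum}{\mathrm{PoA}_{\mathrm{sum}}}

\begin{document}
\title{A Short Proof of the Linear Packet Dropping Theorem for M/M/1 Queues with Identical Selfish Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m\ge2$ selfish users who share an M/M/1 queue and value throughput against delay with a common exponent $\alpha>0$. A theorem of Gai, Liu and Krishnamachari says that a linear packet dropping rule can make the Nash Equilibrium (NE) unique and bring the Price of Anarchy (PoA) arbitrarily close to 1. We give a short proof, which consists of one deviation, one monotone function and one integral, and which yields the dropping thresholds in closed form. The statement needs two qualifications. First, equilibria in which every packet is dropped must be set aside; with our thresholds there are none if the offered load is kept below the service rate. Second, near-optimality holds for the sum of log-utilities for every $\alpha$, but for the sum of utilities only when $\alpha\le1$. For $\alpha>1$ we show that the infimum of the latter PoA over linear rules is $m^{\alpha-1}$. We also prove that best responses converge to the equilibrium if the users move one at a time, each infinitely often, from a load below the upper threshold.
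\end{abstract}

\section{Introduction}

A sender that raises its rate at a shared router keeps the extra throughput, while the extra delay falls on everyone. Self-interested senders therefore overload the router. Discarding packets is an attractive remedy, since it needs no payments and can be driven by the total load alone.

The standard model of this situation is an M/M/1 queue in which each user maximizes its \emph{power}, that is, throughput raised to an exponent $\alpha$ and divided by delay. Gai, Liu and Krishnamachari \cite{GLK} let the server drop packets with a probability that rises linearly from 0 to 1 as the load goes from $r_1$ to $r_2$. Their main result, for users with a common $\alpha$, is that for each $\epsilon>0$ some such rule has a unique NE and satisfies $1<\mathrm{PoA}\le1+\epsilon$ \cite[Theorems 6 and 8]{GLK}.

We give a simpler proof of this result. A user's utility is a power of its share of the load, multiplied by a function $F$ of the total load. If the load is below a maximizer of $F$, a user who fills the gap improves both factors at once. So only loads beyond that maximizer matter, and there the elasticity of $F$ is a product of two increasing functions. This monotonicity gives existence and uniqueness together, and integrating the elasticity bounds the PoA.

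Read literally, the claims of \cite{GLK} fail in two respects, and we prove them in corrected form. With unrestricted rates, every linear rule has equilibria in which all packets are dropped. These must be excluded, and our thresholds eliminate them when the offered load is required to stay below the service rate. Also, for the sum of utilities with $\alpha>1$, no linear rule has PoA below $m^{\alpha-1}$. We show that this value can be approached.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:welfare} set up the game and the two welfare measures. The proof of the main theorem is in Sections~\ref{sec:best} and~\ref{sec:linear}. Section~\ref{sec:unique} extends uniqueness to all thresholds produced by the algorithm of \cite{GLK}, Section~\ref{sec:dynamics} treats convergence, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

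Bharath-Kumar and Jaffe \cite{BJ} studied greedy maximization of power, and Douligeris and Mazumdar \cite{DM} determined the NE of the game without dropping. The linear rule resembles the Random Early Detection scheme of Floyd and Jacobson \cite{FJ}. Canzian \emph{et al.} \cite{CXZZS} regulate the flow control game in another way, with a device that observes individual rates and can add traffic of its own.

The closest work is \cite{GLK} itself, and we know of no other proof of its main theorem. That proof expands the first-order condition as a polynomial and fits the thresholds to a chosen stationary point. Three lemmas then control the slope of the rule, the derivative at the lower threshold, and two competing local maxima of the utility. A perturbation calculation finishes the uniqueness argument. The idea that a user profits from pushing the queue into the dropping region is already present in \cite[Lemma 3]{GLK}. Our change is to push it to one fixed load, the same for all users and profiles. This replaces the three lemmas, and our integral bound makes the fitting unnecessary.

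The other ideas we use are standard. Reducing an equilibrium problem to one equation in the total, by way of the users' shares, is a familiar method for aggregative games; see Cornes and Hartley \cite{CH}. Johari, Mannor and Tsitsiklis \cite{JMT} obtain uniqueness from a monotone elasticity in a different allocation game. In Section~\ref{sec:dynamics} we use the product potential that Monderer and Shapley \cite{MS} gave for Cournot competition, and we adapt the classical argument for coordinate ascent in arbitrary order \cite{OR}. None of our proofs relies on a cited result.

\section{Problem Formulation}\label{sec:model}

Fix $m\ge2$, $\alpha>0$ and a service rate $\mu>0$. User $i$ chooses a rate $\lambda_i\ge0$. The \emph{load} is $s=\sum_j\lambda_j$, and $\lambda_{-i}=s-\lambda_i$. A \emph{linear rule} with thresholds $r_1<r_2$, where $r_2>0$, keeps each packet with probability
\[
P(s)=\begin{cases}
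1,& s\le r_1,\\
(r_2-s)/(r_2-r_1),& r_1\le s\le r_2,\\
0,& s\ge r_2.
\end{cases}
\]
The total throughput is $T(s)=sP(s)$, and user $i$ has utility
\[
U_i=(\lambda_iP(s))^\alpha\,(\mu-T(s)).
\]
Put $f(t)=t^\alpha(\mu-t)$ and $F(s)=f(T(s))$. For $s>0$,
\begin{equation}\label{eq:share}
U_i=(\lambda_i/s)^\alpha F(s).
\end{equation}
The function $f$ increases strictly up to $\lambda^*=\alpha\mu/(\alpha+1)$ and decreases strictly afterwards. As in \cite{GLK}, all equilibria are in pure strategies.

Call a profile \emph{live} if $s<r_2$. A profile with $\lambda_{-i}\ge r_2$ for all $i$ is trivially a NE with zero utilities, so uniqueness and finite PoA can only be asserted for live equilibria. The analysis in \cite{GLK} makes this restriction tacitly.

One may instead require $s<\mu$, as is done in the game without dropping and in \cite[Appendix B]{GLK}. We call this the \emph{capped game}. If $r_2=\mu$, every profile of the capped game is live and has nonnegative utilities, while the forbidden deviations earn zero. Its equilibria are then exactly the live equilibria.

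The stability constraint $T(s)<\mu$ needs no separate treatment. Violating it gives $U_i\le0$, whereas at a live profile each user can obtain positive utility (Lemma~\ref{lem:br}).

\section{Social Welfare and Price of Anarchy}\label{sec:welfare}

The PoA is the optimal welfare without dropping, divided by the welfare of the worst live NE. Following \cite{GLK}, we measure welfare by $\sum_iU_i$ or by $\exp(\sum_i\log U_i)=\prod_iU_i$. We write $\Psum$ and $\Plog$ for the two ratios.

Without dropping, $U_i=w_i^\alpha f(s)$, where the shares $w_i=\lambda_i/s$ add up to 1. The product $\prod_iw_i$ is largest at equal shares. The sum $\sum_iw_i^\alpha$ is largest at equal shares if $\alpha\le1$, and when one user has everything if $\alpha\ge1$. The optimal product and sum of utilities are therefore
\[
\bigl(m^{-\alpha}f(\lambda^*)\bigr)^m
\quad\text{and}\quad
\max\{1,m^{1-\alpha}\}f(\lambda^*).
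\]
With dropping, a symmetric profile of load $s$ gives each user $m^{-\alpha}F(s)$. If $F(s)>0$, its two welfare ratios are
\begin{equation}\label{eq:ratios}
\rho^m\quad\text{and}\quad\rho\max\{1,m^{\alpha-1}\},
\qquad \rho=\frac{f(\lambda^*)}{F(s)}.
\end{equation}

\section{Best Response Function}\label{sec:best}

The throughput $T$ increases up to $c=\max\{r_1,r_2/2\}$ and decreases strictly to 0 on $[c,r_2]$. Define $a\in[c,r_2)$ by
\[
T(a)=\min\{\lambda^*,T(c)\}.
\]
This throughput maximizes $f$ among the attainable ones, so \emph{$a$ is a global maximizer of $F$}.

On $[a,r_2)$ we have $0<T\le\lambda^*$, and so $F>0$. There the elasticity $E(s)=-sF'(s)/F(s)$, taken from the right at $a$, is
\begin{equation}\label{eq:E}
E(s)=\frac{s(2s-r_2)}{r_2-r_1}
\left(\frac{\alpha}{T(s)}-\frac{1}{\mu-T(s)}\right).
\end{equation}
Both factors are nonnegative and strictly increasing. The second vanishes when $T=\lambda^*$ and tends to infinity as $T\to0$. Hence \emph{$E$ increases strictly and continuously from $E(a)$ to $\infty$}.

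\begin{lemma}\label{lem:br}
If $\lambda_{-i}<r_2$, user $i$ has a best response, and every best response gives $U_i>0$, hence $\lambda_i>0$ and $s<r_2$. If also $\lambda_{-i}>0$, then $\lambda_i$ is a best response exactly when $a\le s<r_2$ and
\begin{equation}\label{eq:br}
\alpha\lambda_{-i}\le E(s)\lambda_i,
\quad\text{with equality if } s>a.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The utility is continuous, vanishes for $s\ge r_2$, and is positive for $\max\{a,\lambda_{-i}\}<s<r_2$. This gives the first claim.

Let $\lambda_{-i}>0$. If $s<a$, user $i$ can raise the load to $a$. This strictly increases its share and brings $F$ to its positive maximum, so by \eqref{eq:share} it strictly increases $U_i$. All best responses thus lie in the interval where $\lambda_i>0$ and $a\le s<r_2$. On that interval
\begin{equation}\label{eq:der}
s\,\frac{\partial\log U_i}{\partial\lambda_i}
=\frac{\alpha\lambda_{-i}}{\lambda_i}-E(s),
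\end{equation}
which is strictly decreasing in $\lambda_i$. So a point is the maximum exactly when \eqref{eq:der} vanishes there, or when $s=a$ and \eqref{eq:der} is nonpositive.
\end{IEEEproof}

\section{Efficiency of the Linear Dropping Function}\label{sec:linear}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
If $\lambda^*\le r_1<r_2$, there is exactly one live NE. Moreover $\Plog=\rho^m$ and $\Psum=\rho\max\{1,m^{\alpha-1}\}$, where
\begin{equation}\label{eq:bound}
1<\rho<(r_2/r_1)^{\alpha(m-1)}.
\end{equation}
In particular, for any $\epsilon>0$ the thresholds
\begin{equation}\label{eq:design}
r_1=\max\Bigl\{\lambda^*,\ \mu(1+\epsilon)^{-\frac{1}{\alpha m(m-1)}}\Bigr\},
\quad r_2=\mu
\end{equation}
give $1<\Plog\le1+\epsilon$, and also $1<\Psum\le1+\epsilon$ if $\alpha\le1$. With these thresholds the live NE is the only NE of the capped game.
\end{theorem}

We first locate the equilibrium.

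\begin{lemma}\label{lem:ne}
If $E(a)<\alpha(m-1)$, there is exactly one live NE. In it each user sends $\bar s/m$, where $\bar s\in(a,r_2)$ is the unique solution of $E(\bar s)=\alpha(m-1)$.
\end{lemma}

\begin{IEEEproof}
The stated profile satisfies \eqref{eq:br}, so it is a NE. Conversely, at a live NE all rates are positive by Lemma~\ref{lem:br}, so $s\ge a$ and \eqref{eq:br} holds for every $i$. Summing over $i$ gives $\alpha(m-1)\le E(s)$, whence $s>a$. All the inequalities are then equalities. Thus $s=\bar s$ and $\lambda_{-i}=(m-1)\lambda_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $T(c)\ge T(r_1)=r_1\ge\lambda^*$, we have $T(a)=\lambda^*$. Hence $F(a)=f(\lambda^*)$ and $E(a)=0$, and Lemma~\ref{lem:ne} applies. The two prices of anarchy are given by \eqref{eq:ratios}, with
\[
\log\rho=\log\frac{F(a)}{F(\bar s)}=\int_a^{\bar s}E(s)\,\frac{ds}{s}.
\]
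Here $0<E<\alpha(m-1)$ on $(a,\bar s)$, and $r_1\le a<\bar s<r_2$. This proves \eqref{eq:bound}. The choice \eqref{eq:design} makes $\rho^m\le1+\epsilon$. Since $r_2=\mu$, the last assertion follows from Section~\ref{sec:model}.
\end{IEEEproof}

This completes the proof of the main result. The next theorem shows that its conclusions cannot be improved by another choice of thresholds.

\begin{theorem}\label{thm:lower}
Every linear rule has $\Plog>1$ and $\Psum>\max\{1,m^{\alpha-1}\}$. These two bounds are the infima over all linear rules.
\end{theorem}

\begin{IEEEproof}
If $E(a)\ge\alpha(m-1)$, the symmetric profile of load $a$ satisfies \eqref{eq:br}. Otherwise Lemma~\ref{lem:ne} applies. Either way some symmetric live NE has $E(s)>0$, so $T(s)\ne\lambda^*$ and $\rho>1$ in \eqref{eq:ratios}. Letting $r_2/r_1\to1$ in Theorem~\ref{thm:main} gives the infima.
\end{IEEEproof}

Theorem~\ref{thm:lower} contains the impossibility of $\mathrm{PoA}=1$ stated in \cite[Theorem 5]{GLK}. It also shows that the sum-utility claim in the abstract of \cite{GLK} fails for $\alpha>1$.

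\section{Uniqueness of NE for the Original Thresholds}\label{sec:unique}

Algorithm 1 of \cite{GLK} selects a target throughput below $\lambda^*$ and a keeping probability in $(0,1)$. It then chooses the thresholds so that the corresponding symmetric profile is stationary. Such a rule need not have $r_1\ge\lambda^*$, but Lemma~\ref{lem:ne} still covers it.

\begin{theorem}\label{thm:alg}
Suppose that $r_1<\tilde s<r_2$, that $0<T(\tilde s)<\lambda^*$, and that $\partial U_i/\partial\lambda_i=0$ at the symmetric profile of load $\tilde s$. Then $E(a)<\alpha(m-1)$, and this profile is the only live NE.
\end{theorem}

\begin{IEEEproof}
The differentiations in \eqref{eq:E} and \eqref{eq:der} are valid at this profile, so the right side of \eqref{eq:E} equals $\alpha(m-1)$ at $\tilde s$. Its second factor is positive, hence so is the first, and $\tilde s>c$. Then $T(\tilde s)<\min\{\lambda^*,T(c)\}=T(a)$, so $\tilde s>a$. Thus $E(a)<E(\tilde s)=\alpha(m-1)$, and Lemma~\ref{lem:ne} applies with $\bar s=\tilde s$.
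\end{IEEEproof}

\section{Best Response Dynamics and Convergence}\label{sec:dynamics}

We finish with the companion convergence result \cite[Section XI]{GLK}, which was not needed above. At each step one user replaces its rate by a best response. The order is arbitrary, except that every user moves infinitely often.

\begin{theorem}\label{thm:conv}
For the rules of Theorems~\ref{thm:main} and~\ref{thm:alg}, this process converges from every live profile to the live NE.
\end{theorem}

\begin{IEEEproof}
The continuous function
\[
\Phi=P(s)^\alpha(\mu-T(s))\prod_j\lambda_j^\alpha
=U_i\prod_{j\ne i}\lambda_j^\alpha
\]
does not depend on the choice of $i$.\footnote{The function proposed in \cite[Theorem 3]{GLK} has $P(s)^{m\alpha}$ in place of $P(s)^\alpha$. Its ratio to $U_i$ depends on $\lambda_i$, so it cannot be used here.} When the other rates are positive, the best responses of user $i$ are exactly the maximizers of $\Phi$ in $\lambda_i$.

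Let $\Omega$ be the convex set of profiles with positive rates and $a\le s<r_2$. On $\Omega$,
\[
\log\Phi=\alpha\Bigl(\sum_j\log\lambda_j-\log s\Bigr)+\log F(s)
\]
is strictly concave. Indeed, $(\log F)'=-E(s)/s$ is decreasing by \eqref{eq:E}. The second derivative of the bracket in a direction $v\ne0$ is $(\sum_jv_j)^2/s^2-\sum_jv_j^2/\lambda_j^2$, which is negative by Cauchy--Schwarz because $\sum_j\lambda_j^2<s^2$.

By Lemma~\ref{lem:br} the trajectory stays live, hence bounded, and eventually stays in $\Omega$. From then on $\Phi$ is nondecreasing and tends to some $\Phi_\infty>0$. Every limit point has $\Phi=\Phi_\infty$ and therefore lies in $\Omega$. Choose a limit point $x$ whose load $s(x)$ is largest, and let $I$ be the set of users who are best responding at $x$. We claim:
\begin{quote}
$(*)$ If $s(x)>a$, no other limit point agrees with $x$ in all coordinates outside $I$.
\end{quote}
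Indeed, $x$ is then interior to $\Omega$, and the partial derivatives of $\log\Phi$ at $x$ vanish for $i\in I$. By strict concavity, any other point of $\Omega$ that agrees with $x$ outside $I$ has smaller $\Phi$.

Suppose that some user is outside $I$. Take a sequence of times along which the trajectory tends to $x$. Starting from the $k$th of these times, let $y^k$ be the profile just before the next move by a user outside $I$. Along a subsequence this is always the same user $j$, and $y^k$ tends to a limit point $y$ that agrees with $x$ outside $I$.

No deviation of $j$ from $y^k$ raises $\Phi$ above $\Phi_\infty$, since even its best response does not. By continuity the same holds at $y$, so $j$ is best responding at $y$. But $j$ is not best responding at $x$, and $y_j=x_j$, so the two loads differ. Then $s(x)>s(y)\ge a$, which contradicts $(*)$.

Thus $I$ contains all users, and $x$ is the live NE. Its load is $\bar s>a$, so by $(*)$ it is the only limit point.
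\end{IEEEproof}

The starting profile may be arbitrary if a user facing $\lambda_{-i}\ge r_2$, who is indifferent among all rates, chooses 0. The profile is then live by the time every user has moved once.

\section{Conclusion}\label{sec:conclusion}

For identical users, the linear dropping theorem follows from writing utility as a share term times a common factor. Every rule with $r_1\ge\lambda^*$ has a single live equilibrium, and $\Plog<(r_2/r_1)^{\alpha m(m-1)}$. It is therefore enough to place the two thresholds close together. For the sum of utilities with $\alpha>1$, the factor $m^{\alpha-1}$ remains because the optimum serves a single user, while every linear rule admits an equilibrium that serves all users equally.

\begin{thebibliography}{9}

\bibitem{GLK} Y. Gai, H. Liu, and B. Krishnamachari, ``A packet dropping mechanism for efficient operation of M/M/1 queues with selfish users,'' arXiv:1106.3858, 2011.

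\bibitem{BJ} K. Bharath-Kumar and J. M. Jaffe, ``A new approach to performance-oriented flow control,'' \emph{IEEE Trans. Commun.}, vol. 29, 1981.

\bibitem{DM} C. Douligeris and R. Mazumdar, ``A game theoretic perspective to flow control in telecommunication networks,'' \emph{J. Franklin Inst.}, vol. 329, 1992.

\bibitem{FJ} S. Floyd and V. Jacobson, ``Random early detection gateways for congestion avoidance,'' \emph{IEEE/ACM Trans. Netw.}, vol. 1, 1993.

\bibitem{CXZZS} L. Canzian, Y. Xiao, W. Zame, M. Zorzi, and M. van der Schaar, ``Designing information revelation and intervention with an application to flow control,'' arXiv:1207.4044, 2012.

\bibitem{CH} R. Cornes and R. Hartley, ``The geometry of aggregative games,'' Economics Discussion Paper EDP-0514, University of Manchester, 2005.

\bibitem{JMT} R. Johari, S. Mannor, and J. N. Tsitsiklis, ``Efficiency loss in a network resource allocation game: The case of elastic supply,'' arXiv:cs/0506054, 2005.

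\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, pp. 124--143, 1996.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\end{thebibliography}
\end{document}
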